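\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Smoothness Threshold for Bayesian Incentive Compatibility of the Pareto Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when correlation between types can reconcile ex ante Pareto efficiency with Bayesian incentive compatibility. There are no transfers, and the numbers of agents and alternatives are fixed and at least two. The answer depends on the modulus of continuity $\omega$ of the prior density. If $\int_0^1dt/\omega(t)<\infty$, there are full-support priors, arbitrarily close to uniform in the weak topology, under which the entire Pareto frontier is incentive compatible. Hence absolute continuity and full support, in the usual topological sense, do not suffice for the impossibility theorem of Kikuchi and Koriyama. If the integral diverges, a full-support prior allows only a nowhere dense set of Pareto weights to be implemented. We also quantify the impossibility for everywhere positive densities, where that theorem holds. Among those with Lipschitz constant at most $L$ and expected conflict of interest at least $\gamma$, the infimum of the gap between the first-best and second-best frontiers is $\exp(-\Theta(L/\gamma))$, for large $L$ and small $\gamma$.
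\end{abstract}

\section{Introduction}

We study collective choice without money among agents who privately know their cardinal payoffs. \cite{KK} state that, whenever the prior is absolutely continuous and has full support, only dictatorships are both ex ante Pareto efficient and Bayesian incentive compatible. Their theorem places no restriction on correlation. We ask how much of the impossibility correlation can nevertheless undo.

Our first result is that it can undo all of it. There are continuous densities with full support under which every point of the Pareto frontier is attained by an incentive compatible rule. Such a density can have modulus of continuity $\omega$ if and only if $\int_0^1dt/\omega(t)$ is finite. It can therefore be H\"older continuous of any order below one, or have modulus $t\log^2(1/t)$, but it cannot be Lipschitz or have modulus $t\log(1/t)$.

Here full support means that every nonempty open set has positive probability. If it is read as requiring an almost everywhere positive density, the theorem of Kikuchi and Koriyama is correct. Our second result shows how far the theorem can be strengthened under that reading. Consider positive densities with a given bound on their modulus and a given amount of conflict between the agents. The same integral decides whether the cost of incentive compatibility must be bounded away from zero. For Lipschitz densities we prove a lower bound that is exponentially small in the Lipschitz constant, and we construct examples that match it up to the constant in the exponent.

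Both results come from one comparison. An agent who exaggerates his preferences by $t$ gains an amount of order $t$. To deter him, the lie must lead, with probability of order $t$, to profiles that truthful agents hardly ever report. This requires the density to fall almost to zero over distances of order $t$, on a region of volume about $t/\omega(t)$. Lies of different sizes need essentially different regions, so there is room to deter them all only if $\sum_k2^{-k}/\omega(2^{-k})$ converges.

\subsection{Related literature}

The closest work is \cite{KK}, whose model and characterization of efficiency we use. Their theorem extends \citet[Theorem 8]{EMMS}, which assumes independent beliefs, and the impossibility of \cite{BP} for two agents with opposed rankings. These impossibility theorems are qualitative. Our lower bounds develop the exaggeration argument of Kikuchi and Koriyama by averaging over exaggerations of all sizes. They need no assumption on the support.

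Second-best rules have been studied for independent types by \cite{AK} and \cite{Kim}. For two alternatives, \cite{ST} show that correlation can make it possible to improve on majority rule. \cite{KNPW} show that correlation can only shrink the set of incentive compatible rules when two agents have fixed and opposite preferences. \cite{JS} approximate efficiency by linking many decisions, whereas we consider a single decision. We know of no earlier smoothness threshold or tight rate for this problem.

With transfers, correlation can be exploited through bets on the reports of others \citep{CM,MR}. Without transfers the available penalty is bounded, which is why smoothness matters here. Punishing profiles of reports that have prior probability zero is an old idea in implementation theory (see, e.g., \citealt{PS}). The difficulty is to make it work against arbitrarily small lies when the density is continuous and has full support. Our first construction also uses the Sidon sets of \cite{ET}, and the symmetry argument by which \cite{MS} and \cite{Kim} show that truthful rankings are optimal in neutral environments.

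\section{The theorems}

There is a set $I$ of $n\geq2$ agents and a set $X$ of $m\geq2$ alternatives. The \textit{type} of agent $i$ is his privately known payoff vector $U_i\in[0,1]^X$. The profile $U$ has a continuous density $\rho$ on $[0,1]^{mn}$. Distances are measured in the maximum norm $|\cdot|$.

A \textit{social choice function} (SCF) is a Borel map $f:[0,1]^{mn}\to\Delta(X)$. It gives agent $i$ the expected payoff $\pi_i(f):=\E[U_i\cdot f(U)]$. It is \textit{ex ante Pareto efficient} if no SCF yields a payoff vector that Pareto dominates $\pi(f)$. It is \textit{dictatorial} if some agent almost surely gets his best alternative. It is \textit{Bayesian incentive compatible} (BIC) if
\[
\pi_i(f)\geq\E[U_i\cdot f(\sigma_i(U_i),U_{-i})]
\]
for every $i$ and every Borel map $\sigma_i:[0,1]^m\to[0,1]^m$.

For weights $\lambda\in\Delta(I)$, let $S^x(u):=\sum_i\lambda_iu_i^x$ be the \textit{score} of $x$, and let $f_\lambda$ choose uniformly among the alternatives with the highest score. An SCF is ex ante Pareto efficient if and only if it equals some $f_\lambda$ almost surely \citep[Proposition 1]{KK}. The proof of that proposition uses only absolute continuity. We call $\lambda$ \textit{implementable} if some BIC SCF equals $f_\lambda$ almost surely. Let $T_\lambda$ be the set of profiles in $(0,1)^{mn}$ at which the highest score is tied.

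A \textit{modulus} is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Write
\[
[g]_\omega:=\sup_{u\neq v}\frac{|g(u)-g(v)|}{\omega(|u-v|)}.
\]
We call $\omega$ \textit{Osgood} if $\int_0^1dt/\omega(t)=\infty$, after the uniqueness criterion of \cite{Os} for differential equations.

\begin{theorem}\label{thm:exact}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(a)] Suppose that $\omega$ is Osgood and $[\rho]_\omega<\infty$. If $\lambda$ has at least two positive entries and is implementable, then $\rho$ vanishes on all of $T_\lambda$. If the prior has full support, the implementable weights are nowhere dense in $\Delta(I)$.
\item[(b)] Suppose that $\omega$ is not Osgood. Then every weak neighborhood of the uniform distribution contains a full-support prior with $[\rho]_\omega<\infty$, symmetric in the agents and in the alternatives, under which every $\lambda\in\Delta(I)$ is implementable.
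\end{enumerate}
\end{theorem}

Under full support, $f_\lambda$ is not dictatorial when two weights are positive. Part (b) is therefore a counterexample to Theorem 1 of \cite{KK} under the usual meaning of full support.\footnote{We refer to the version of March 2023. Its equation (4) evaluates a misreport as if the SCF maximized the score at the reported profile. Efficiency guarantees this only almost surely under the prior, and a misreport can lead to a null set of the prior with positive probability. The remark after Proposition \ref{prop:tie} confirms their conclusion for almost everywhere positive densities.} Part (a) gives a version of that theorem without full support. Suppose that $\rho$ has an Osgood modulus and that $\{u\in(0,1)^{mn}:\rho(u)>0\}$ is connected. Then every efficient BIC SCF is dictatorial or almost surely constant, since $f_\lambda$ is locally constant away from ties.

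To measure the cost of incentive compatibility, define the \textit{gap} between the first-best and second-best frontiers as
\[
\Lambda(\rho):=\sup_{\lambda\in\Delta(I)}\ \inf_{f\text{ BIC}}\ \lambda\cdot\big(\pi(f_\lambda)-\pi(f)\big).
\]
There is no gap when the agents always agree, so any lower bound must depend on how much they disagree. Define the \textit{conflict} as
\[
\chi(\rho):=\max_{i\neq j}\E\Big[\max_xU_i^x+\max_xU_j^x-\max_x(U_i^x+U_j^x)\Big]\in[0,1].
\]
It is zero exactly when all agents almost surely have the same best alternative. Let $\Lambda_\omega(L,\gamma)$ be the infimum of $\Lambda(\rho)$ over the \textit{everywhere positive} densities with $[\rho]_\omega\leq L$ and $\chi(\rho)\geq\gamma$.

\begin{theorem}\label{thm:rate}
There are positive constants $L_0,\gamma_0,c,C$, depending only on $n$ and $m$, such that the following hold for $0<\gamma\leq\gamma_0$.
\begin{enumerate}
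\item[(a)] If $\omega$ is Osgood, then $\Lambda_\omega(L,\gamma)>0$ for all $L\geq L_0$. Otherwise $\Lambda_\omega(L,\gamma)=0$ for all sufficiently large $L$.
\item[(b)] If $\omega(t)=t$ and $L\geq L_0$, then
\[
e^{-CL/\gamma}\leq\Lambda_\omega(L,\gamma)\leq e^{-cL/\gamma}.
\]
\end{enumerate}
\end{theorem}

\section{Proof of the theorems}

We begin with an inequality that every BIC SCF satisfies (Lemma \ref{lem:main}). It yields Theorem \ref{thm:exact}(a) and the lower bounds in Theorem \ref{thm:rate} (Propositions \ref{prop:tie} and \ref{prop:lower}). We then construct the priors for Theorem \ref{thm:exact}(b) (Proposition \ref{prop:exact}) and for the upper bounds in Theorem \ref{thm:rate} (Proposition \ref{prop:positive}). The letters $c,C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $n$ and $m$.

\bigskip

Fix an agent $i$. For $t\in(0,1]$, let $u^{[t]}:=((1+t)u_i,u_{-i})$, and let $D_t$ be the set of profiles $u$ with $u^{[t]}\in[0,1]^{mn}$. If reports were taken at face value, exaggerating in this way whenever possible would give agent $i$ the gain
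\[
G_i(\lambda,t):=\int_{D_t}u_i\cdot\big(f_\lambda(u^{[t]})-f_\lambda(u)\big)\rho(u)\,du.
\]
The integrand is nonnegative, because the exaggeration amounts to raising the weight of agent $i$. Let $\nu$ be the measure on $(0,1]$ with $\nu([s,1])=1/\omega(s)-1$. If $\omega$ is Osgood, then for every $t_1\in(0,1]$,
\begin{equation}\label{eq:div}
\int_0^{t_1}t\,\nu(dt)=\int_0^{t_1}\Big(\frac1{\omega(s)}-\frac1{\omega(t_1)}\Big)ds=\infty.
\end{equation}

\begin{lem}\label{lem:main}
Let $[\rho]_\omega\leq L$ and $K:=\max\rho$. Let $f$ be BIC, with loss $\ell:=\lambda\cdot(\pi(f_\lambda)-\pi(f))$. Then for every agent $i$ and every $\tau\in(0,1)$,
\[
\int_\tau^1G_i(\lambda,t)\,\nu(dt)\leq L+\frac{CK\ell^{1/4}}{\omega(\tau)}.
\]
\end{lem}

\begin{proof}
Let $\xi(u):=\frac12\|f(u)-f_\lambda(u)\|_1$ and $\bar\xi:=\E[\xi(U)]$. Replacing $f_\lambda(u)$ with $f(u)$ changes the payoff of any type by at most $\xi(u)$. Exaggeration is unprofitable under $f$, so
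\begin{equation}\label{eq:bic}
G_i(\lambda,t)\leq\bar\xi+\int_{D_t}\xi(u^{[t]})\rho(u)\,du.
\end{equation}

Fix $\eta>0$. Let $Z:=\{\rho\leq\eta\}$ and $d(u):=\dist(u,Z)$, with $d=\infty$ if $Z$ is empty. The map $u\mapsto u^{[t]}$ has Jacobian at least one. Hence the profiles with $u^{[t]}\notin Z$ contribute at most $K\int_{Z^c}\xi\,du\leq K\bar\xi/\eta$ to the integral in (\ref{eq:bic}). The other profiles satisfy $d(u)\leq t$ and $\rho(u)\leq\eta+L\omega(d(u))$. Therefore
\[
G_i(\lambda,t)\leq\bar\xi+\frac{K\bar\xi}\eta+\eta+L\int_{\{0<d\leq t\}}\omega(d(u))\,du.
\]
Integrate over $t\in[\tau,1]$ with respect to $\nu$. By Tonelli's theorem the last term contributes at most $L$, since $\omega(d)\,\nu([d,1])\leq1$. Take $\eta=(K\bar\xi)^{1/2}$, or let $\eta\to0$ if $\bar\xi=0$. As $\bar\xi\leq1\leq K$, the remaining terms contribute at most $3(K\bar\xi)^{1/2}/\omega(\tau)$.

It remains to bound $\bar\xi$. Some weight is at least $1/n$, so two scores lie within $s$ of each other with probability at most $Knm^2s$. At every other profile, $f$ loses at least $s\xi(u)$. Thus $\bar\xi\leq Knm^2s+\ell/s$ for all $s>0$, which gives $\bar\xi\leq2m(nK\ell)^{1/2}$.
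\end{proof}

\begin{prop}\label{prop:tie}
Let $\omega$ be Osgood and $[\rho]_\omega<\infty$. If $\lambda$ has two positive entries and $\rho(z)>0$ for some $z\in T_\lambda$, then $\lambda$ is not implementable. Under full support, this applies to an open dense set of weights.
\end{prop}

\begin{proof}
Let $\lambda_i,\lambda_j>0$, and let $a$ and $b$ have the highest score at $z$. By slightly lowering $z_i^x$ for $x\neq a,b$, we may assume that no other alternative does. By moving $(z_i^a,z_j^a)$ slightly in the direction $(\lambda_j,-\lambda_i)$, and renaming $a$ and $b$ if necessary, we may also assume that $z_i^a>z_i^b$.

On a small cube around $z$, both $\rho$ and $u_i^a-u_i^b$ exceed some $s>0$. For small $t$, exaggeration changes the outcome from $b$ to $a$ at every profile of this cube with $0<S^b-S^a<\lambda_ist$. These profiles have volume of order $t$, so $\liminf_{t\to0}G_i(\lambda,t)/t>0$. By (\ref{eq:div}), the inequality of Lemma \ref{lem:main} cannot hold with $\ell=0$ for all $\tau$. Hence $\lambda$ is not implementable.

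Now assume full support. Let $\mathcal N$ be the set of strictly positive $\lambda$ such that $\rho$ is positive somewhere on $T_\lambda$. For $\lambda\in\mathcal N$, the cube above contains two profiles with different unique winners. This remains true for nearby weights, which must then have a tie in the cube. So $\mathcal N$ is open.

To see that $\mathcal N$ is dense, take strictly positive $\lambda'\neq\lambda''$. The profiles at which they have different unique winners form a nonempty open set. This set contains an interior profile $z$ with $\rho(z)>0$. Then $z\in T_\lambda$ for some $\lambda$ on the segment from $\lambda'$ to $\lambda''$.
\end{proof}

We remark that if $\rho$ is any almost everywhere positive density, then $\ell=0$ forces $\xi=0$ Lebesgue almost everywhere. Inequality (\ref{eq:bic}) then gives $G_i(\lambda,t)=0$. When $\lambda_i$ and another weight are positive, the cube above shows that this is false for small $t$. This recovers the theorem of \cite{KK} for such densities.

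\begin{prop}\label{prop:lower}
Let $\omega$ be Osgood, $L\geq1$, $[\rho]_\omega\leq L$ and $\chi(\rho)\geq\gamma>0$. Put $t_1:=\gamma/(8mL)$, and define $\tau>0$ by $\int_\tau^{t_1}t\,\nu(dt)=16L/\gamma$. Then $\Lambda(\rho)\geq c\,\omega(\tau)^4$. In particular, $\Lambda(\rho)\geq e^{-CL/\gamma}$ if $\omega(t)=t$.
\end{prop}

\begin{proof}
Take agents $i,j$ who attain $\chi(\rho)$, and let $x^*=x^*(u)$ maximize $u_i^x+u_j^x$. Exchanging them if necessary, we have $\E[\max_xU_j^x-U_j^{x^*}]\geq\gamma/2$. For $r\in[0,1]$, let $\lambda(r)$ give weight $r/(1+r)$ to $i$ and $1/(1+r)$ to $j$.

Fix $u\in D_t$ and consider the convex function $V(r):=\max_x(ru_i^x+u_j^x)$. For almost every $r$, the gain from exaggeration at $u$ under $f_{\lambda(r)}$ is $V'((1+t)r)-V'(r)$. Since $V(1+t)\geq V(1)+tu_i^{x^*}$, the integral of this gain over $r\in[0,1]$ is
\[
\frac{V(1+t)-V(0)}{1+t}-\big(V(1)-V(0)\big)\geq\frac t{1+t}\Big(\max_xu_j^x-u_j^{x^*}\Big).
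\]
We have $K\leq1+L\leq2L$, so $U\notin D_t$ with probability at most $2Lmt$. It follows that
\[
\int_0^1G_i(\lambda(r),t)\,dr\geq\frac t2\Big(\frac\gamma2-2Lmt\Big)\geq\frac{\gamma t}8\qquad\text{for }t\leq t_1.
\]
For every $\lambda$, Lemma \ref{lem:main} holds with $\Lambda(\rho)$ in place of $\ell$. Averaging it over $r$ gives
\[
2L\leq L+\frac{CL\Lambda(\rho)^{1/4}}{\omega(\tau)},
\]
which is the first assertion. If $\omega(t)=t$, then $\nu(dt)=dt/t^2$ and $\tau=t_1e^{-16L/\gamma}$.
\end{proof}

\bigskip

We turn to Theorem \ref{thm:exact}(b). The prior is built from a function of one variable with two features: a small shift moves a proportional part of its mass onto its zero set, and a larger shift moves nearly all of it. In Lemma \ref{lem:h} and Proposition \ref{prop:exact}, constants may also depend on $\omega$.

\begin{lem}\label{lem:h}
Suppose that $\omega$ is not Osgood. Let $p$ be a sufficiently large prime and $\delta:=n/(2p^2)$. There is a function $h:\mathbb R\to[0,\infty)$ with $[h]_\omega<\infty$, which vanishes outside $[0,n]$ and is positive on a dense subset of $[0,n]$, such that:
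\begin{enumerate}
\item[(i)] $h\leq Cp$, and $\big|\int_Jh-|J|\big|\leq C/p$ for every interval $J\subset[0,n]$ of length $|J|$;
\item[(ii)] $\int h(s)\ind\{h(s+t)>0\}\,ds\leq C/p$ whenever $|t|\geq\delta$;
\item[(iii)] $\int_Jh(s)\ind\{h(s+t)=0\}\,ds\geq c\min\{1,|t|/\delta\}$ for every $t$ and every interval $J\subset[0,n]$ of length $1/(2m)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{One bump.} Let $d_j:=\omega^{-1}(1/j)$ for $j\geq1$. For $0<s\leq1$, the number of indices with $d_j\geq s$ is $\lfloor1/\omega(s)\rfloor$. Hence $\sum_jd_j\leq\int_0^1ds/\omega(s)<\infty$. Put $\mu:=1/(6\sum_jd_j)$. Fill $[0,1/2)$ from left to right with intervals of lengths $3\mu d_1,3\mu d_2,\dots$, and fill $(1/2,1]$ with their mirror images. Call their open middle thirds \textit{teeth}. Let $\varphi(s)$ be $c_0$ times $\omega$ of the distance from $s$ to the complement of the teeth, with $c_0$ chosen so that $\int\varphi=1$. Since $\omega$ is subadditive, $[\varphi]_\omega\leq c_0$.

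\textit{Placing the bumps.} For $0\leq r<p$, let $z_r:=2pr+(r^2\bmod p)$. The differences $z_r-z_{r'}$ with $r\neq r'$ are all distinct \citep{ET}. Define
\[
h_0(s):=2p\sum_r\varphi(s/\delta-z_r).
\]
Each interval $[rn/p,(r+1)n/p]$ contains one bump, of width $\delta$ and mass $n/p$. Different bumps are at least $2\delta$ apart.

\textit{Making the support full.} Let $F$ be the closure of $\{h_0>0\}$, and let $(q_l)_{l\geq1}$ be a dense sequence in $(0,n)\setminus F$. Let $O$ be the part of $(0,n)$ covered by the open intervals with centers $q_l$ and radii $p^{-2}2^{-l}\dist(q_l,F)$. If one of these intervals comes within $s$ of a point of $F$, then $\dist(q_l,F)\leq2s$. So, in Lebesgue measure,
\begin{equation}\label{eq:thin}
|O|\leq2n/p^2,\qquad|O\cap[e-s,e+s]|\leq4s/p^2\quad\text{for all }e\in F,\ s>0.
\end{equation}
Set $h:=h_0+\dist(\cdot,\mathbb R\setminus O)$. This function is positive on a dense subset of $[0,n]$, has $[h]_\omega<\infty$, and satisfies (i).

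\textit{Property (ii).} Bump $r$, shifted by $t$, overlaps bump $r'$ only if $|z_{r'}-z_r-t/\delta|<1$. When $|t|\geq\delta$, at most two integers are that close to $t/\delta$, and neither is zero. So at most two pairs $(r,r')$ overlap, and they contribute at most $2n/p$. The points $s$ with $s\in O$ or $s+t\in O$ contribute at most $Cp|O|\leq C/p$.

\textit{Property (iii).} For $|t|\geq\delta$ this follows from (i) and (ii). Let $0<\sigma:=|t|/\delta<1$. Since $J$ contains at least $cp$ bumps, it suffices to show that each bump contributes at least $c\sigma/p$.

Suppose first that $\sigma\leq\mu$. By concavity, the number of teeth of the bump that have length at least $|t|$ is at least
\[
\frac1{2\omega(\sigma/\mu)}\geq\frac\mu{8\omega(\sigma/4)}.
\]
In each such tooth, consider the points at distance between $|t|/4$ and $|t|/2$ from the end that faces the direction of the shift. At these points $h\geq2pc_0\omega(\sigma/4)$. The shift takes them into the adjacent outer third, where $h_0=0$. By (\ref{eq:thin}), a subset of measure at least $|t|/8$ also lands outside $O$. Multiplying these three bounds gives a contribution of at least $cp|t|$, which is of order $\sigma/p$.

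Suppose next that $\sigma>\mu$. Consider the middle half of the outermost tooth in the direction of the shift. It has length $\mu\delta/2$, and $h\geq cp$ on it. The shift takes it past the end of the tooth by less than $\delta$, to points where $h_0=0$. By (\ref{eq:thin}), at least half of it lands outside $O$. The contribution is at least $cp\delta$, which is of order $1/p$.
\end{proof}

The \textit{shape} of a type $u_i$ is its decreasing rearrangement $y^1(u_i)\geq\dots\geq y^m(u_i)$. Under Lebesgue measure, the ranking of the alternatives is uniform and independent of the shape. Put $\varepsilon:=p^{-1/3}$ and
\[
w(u_i):=\min\Big\{1,\frac{y^1(u_i)-y^2(u_i)}\varepsilon\Big\},\quad W(u):=\prod_iw(u_i),\quad H(u):=\prod_{k=1}^mh\Big(\sum_iy^k(u_i)\Big).
\]
Let $A(u)=1$ if all agents have the same unique best alternative, and $A(u)=0$ otherwise. Our prior and SCFs are
\begin{equation}\label{eq:example}
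\rho_p\propto(W^2+\varepsilon WA)H,\qquad
f^*_\lambda(u):=\begin{cases}f_\lambda(u)&\text{if }H(u)>0,\\\text{the uniform lottery}&\text{if }H(u)=0.\end{cases}
\end{equation}
Since $f^*_\lambda=f_\lambda$ almost surely under $\rho_p$, the next proposition proves Theorem \ref{thm:exact}(b).

\begin{prop}\label{prop:exact}
The prior $\rho_p$ is symmetric, has full support and $[\rho_p]_\omega<\infty$, and converges weakly to the uniform distribution as $p\to\infty$. For all sufficiently large $p$, every $f^*_\lambda$ is BIC under $\rho_p$.
\end{prop}

\begin{proof}
\textit{Properties of the prior.} Symmetry is clear. The shapes, $W$ and $WA$ are Lipschitz, the last because $A$ is locally constant where $W>0$. Hence $[\rho_p]_\omega<\infty$. On the open dense set of interior profiles with strict rankings, $W$ is positive and the map $u\mapsto(\sum_iy^k(u_i))_k$ is open. So $\rho_p$ is positive on a dense open set.

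Fix all types but the first, and the ranking of the first. By Lemma \ref{lem:h}(i), $H$ then defines a measure on the first agent's shapes that has bounded mass and converges weakly to Lebesgue measure. By dominated convergence, $H\,du\to du$ weakly. The factor $W^2+\varepsilon WA$ is at most $2$, and it tends to $1$ uniformly on compact sets of profiles with strict rankings. This gives the weak convergence of $\rho_p$.

\textit{Misreported rankings.} Fix $\lambda$, a type $u_i$ with distinct coordinates, and a report $v$. Let $v'$ be the rearrangement of $v$ that is ordered like $u_i$, and put
\[
t:=|v'-u_i|=|y(v)-y(u_i)|.
\]
Fix the shapes of the other agents, and let $q(v)$ be the average of $f_\lambda(v,u_{-i})$ over their rankings. Permuting $v$ permutes $q(v)$ in the same way.

Moreover, $v^x\geq v^{x'}$ implies $q^x(v)\geq q^{x'}(v)$. Indeed, suppose that $x'$ has the highest score, and exchange $x$ and $x'$ in all the other agents' types. Then $x$ has the highest score, and the number of tied winners does not increase. The rearrangement inequality now gives
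\begin{equation}\label{eq:rearr}
u_i\cdot q(v)\leq u_i\cdot q(v'),\qquad u_i\cdot q(u_i)\geq\frac1m\sum_xu_i^x.
\end{equation}

\textit{Gains and losses.} Let $W_{-i}:=\prod_{j\neq i}w(u_j)$ and $R:=y^1(u_i)-y^m(u_i)$. The belief of type $u_i$ has density proportional to
\begin{equation}\label{eq:belief}
H(u)\big(w(u_i)W_{-i}^2+\varepsilon W_{-i}A(u)\big).
\end{equation}
Say that the report is \textit{detected} if $H(v,u_{-i})=0$. This event depends only on shapes, as do $H$ and $W_{-i}$. We can therefore fix the shapes and average over the rankings of the others.

If the report is detected, the outcome becomes the uniform lottery. By (\ref{eq:rearr}), this brings no gain on the first term of (\ref{eq:belief}). On the second term, $A=1$ for a fraction $m^{1-n}$ of the rankings. There the truth yields the agent's best alternative, so he loses at least $R/m$.

If the report is not detected, it brings no gain on the second term, again because the truth yields his best alternative. For the first term we use (\ref{eq:rearr}) and $w(u_i)\leq R/\varepsilon$. Write
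\[
g(u_{-i}):=\big[u_i\cdot\big(f_\lambda(v',u_{-i})-f_\lambda(u)\big)\big]_+.
\]
Up to a positive factor, the net gain from reporting $v$ is then at most
\begin{equation}\label{eq:net}
R\,\big(\varepsilon^{-1}P-\varepsilon m^{-n}E\big),
\end{equation}
where
\[
P:=\int H(u)\ind\{H(v,u_{-i})>0\}\,g\,du_{-i},\qquad E:=\int H(u)\ind\{H(v,u_{-i})=0\}\,W_{-i}\,du_{-i}.
\]

\medskip
\noindent\textbf{Claim A.} \textit{Uniformly in $\lambda$, $u_i$ and $v$, we have $E\geq c\min\{1,t/\delta\}$ and $P\leq(C/p)\min\{1,t/\delta\}$.}
\medskip

Since $\varepsilon=p^{-1/3}$, Claim A makes (\ref{eq:net}) nonpositive for large $p$, as required. To prove it, choose $k$ with $|y^k(v)-y^k(u_i)|=t$.

For $E$, restrict the shapes of all other agents to the cube $\prod_{l=1}^m[\frac{m-l}m,\frac{m-l}m+\frac1{2m}]$, on which $w\geq1/(2m)$. Integrate first over the shape of one agent. Lemma \ref{lem:h}(iii) for coordinate $k$ and Lemma \ref{lem:h}(i) for the other coordinates give the bound.

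For $P$ with $t\geq\delta$, use $g\leq1$ and again integrate first over the shape of one agent. Lemma \ref{lem:h}(ii) for coordinate $k$ and (i) for the others give $P\leq C/p$.

Finally let $t<\delta$. If $\lambda_i\in\{0,1\}$, then $g=0$. Otherwise choose $j\neq i$ with $\lambda_j\geq(1-\lambda_i)/n$. A truthful winner $x$ satisfies $\lambda_i(u_i^{x'}-u_i^x)\leq1-\lambda_i$ for all $x'$, so $g\leq(1-\lambda_i)/\lambda_i$. Also, $g>0$ only if the truthful scores of some pair of alternatives differ by at most $2\lambda_it$. For a given pair and a given ranking of agent $j$, this confines one coordinate of his shape, given everything else, to an interval of length $4\lambda_it/\lambda_j$. Bound the factor of $H$ containing that coordinate by $Cp$, and integrate the other factors using (i). We obtain
\[
P\leq Cp\cdot\frac{\lambda_it}{\lambda_j}\cdot\frac{1-\lambda_i}{\lambda_i}\leq Cpt\leq\frac Cp\cdot\frac t\delta.\qedhere
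\]
\end{proof}

\bigskip

When the density is everywhere positive, punishments are costly and the smallest lies must be tolerated. We therefore use a second construction, in which the type of one agent selects a test for the report of another. Let
\[
\Omega_N:=\sum_{k=1}^N\frac{2^{-k}}{\omega(2^{-k})}.
\]
Since $t\leq\omega(t)\leq1$ on $[0,1]$, we have $1/2\leq\Omega_N\leq N$.

\begin{prop}\label{prop:positive}
There is $\gamma_0>0$, depending only on $n$ and $m$, with the following property. For every modulus $\omega$, every $0<\gamma\leq\gamma_0$ and every integer $N\geq8$, there is an everywhere positive density $\rho$ with
\[
\chi(\rho)\geq\gamma,\qquad[\rho]_\omega\leq C(1+\gamma\Omega_N),\qquad\Lambda(\rho)\leq CN2^{-N}.
\]
\end{prop}

\begin{proof}
Number the agents $1,\dots,n$, with $n+1$ meaning $1$, and put $\tau:=2^{1-N}<1/100$.

\textit{The tests.} A \textit{key for agent $i$} is a tuple $\kappa=(i,k,x,r)$ with $1\leq k\leq N$, $x\in X$ and $r\in\{0,1,2,3\}$. It defines the $1$-Lipschitz function
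\[
\psi_\kappa(v):=2^{-k}\big[\cos(2^kv^x+r\pi/2)\big]_+.
\]
A report $v$ \textit{passes} $\kappa$ if $\psi_\kappa(v)>0$, and \textit{fails} otherwise. Let $\Phi(u_i,v)$ be the sum of $\psi_\kappa(u_i)$ over the keys for $i$ that $v$ fails. With $t=|v-u_i|$, we have
\begin{equation}\label{eq:fail}
\Phi(u_i,v)\leq4mNt,\qquad\text{and}\qquad\Phi(u_i,v)\geq t/10\ \text{ if }t\geq\tau.
\end{equation}
The upper bound follows from the Lipschitz property. For the lower bound, choose $x$ with $|v^x-u_i^x|=t$ and $k$ with $2\leq2^kt\leq4$. Then
\[
\sum_{r=0}^3\big[\cos(2^ku_i^x+r\pi/2)\big]_+\cos(2^kv^x+r\pi/2)=\cos(2^kt)\leq-0.4.
\]
Only failed keys give negative terms, so $\Phi(u_i,v)\geq0.4\cdot2^{-k}\geq t/10$.

\textit{The prior.} Choose alternatives $a_0,a_1,\dots,a_n$ with $a_1\neq a_2$. Fix pairwise disjoint cubes of types $Q_i,R_i$ for $1\leq i\leq n$ and $B_i$ for $0\leq i\leq n$, such that every type in a cube with index $i$ prefers $a_i$ to each other alternative by at least $1/2$. Such a type prefers $a_i$ to the uniform lottery by at least $1/4$. For each cube $Q$, fix a Lipschitz probability density $\beta_Q$ supported in $Q$.

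Let
\[
b_k:=2^{-k/3}+\frac{2^{-k}}{\omega(2^{-k})\Omega_N},\qquad\text{so that}\quad\sum_{k=1}^Nb_k\leq5.
\]
We can thus find disjoint slabs $R_\kappa\subset R_i$ of width $cb_k$, one for each key $\kappa=(i,k,x,r)$. Let $\theta_\kappa$ be a probability density supported in $R_\kappa$, bounded by $C/b_k$ and with Lipschitz constant at most $C/b_k^2$.

Let $\alpha\in(0,1/100]$ be a constant, depending only on $n$ and $m$, to be chosen below. Let $\tilde\rho$ be the sum of the following components. There is one test and one control for each key $\kappa=(i,k,x,r)$.
\begin{align*}
\text{conflict:}\quad&\alpha\textstyle\prod_j\beta_{Q_j}(u_j),\\
\text{test:}\quad&\beta_{Q_i}(u_i)\psi_\kappa(u_i)\,\theta_\kappa(u_{i+1})\textstyle\prod_{j\neq i,i+1}\beta_{B_i}(u_j),\\
\text{control:}\quad&8\cdot2^{-k}\,\theta_\kappa(u_i)\,\theta_\kappa(u_{i+1})\textstyle\prod_{j\neq i,i+1}\beta_{B_i}(u_j).
\end{align*}
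The test disciplines agent $i$. The control, which has at least eight times its mass, disciplines agent $i+1$. The total mass of $\tilde\rho$ is at most $C$. For small $\gamma_0$ we can therefore define a probability density
\[
\rho_0:=\frac{4\gamma}\alpha\tilde\rho+\Big(1-\frac{4\gamma}\alpha\int\tilde\rho\Big)\prod_j\beta_{B_0}(u_j).
\]
Our prior is $\rho:=(1-\eta)\rho_0+\eta$, with $\eta\in(0,1/2]$ small. The conflict component has probability at least $2\gamma$. On it, agents 1 and 2 have a conflict of at least $1/2$. Hence $\chi(\rho)\geq\gamma$.

Concavity gives $\min\{t,2^{-k}\}\leq2^{-k}\omega(t)/\omega(2^{-k})$, so $[\psi_\kappa]_\omega\leq2^{-k}/\omega(2^{-k})$. By the product rule, each test and each control has $[\cdot]_\omega$ at most
\[
C\Big(\frac{2^{-k}}{\omega(2^{-k})b_k}+\frac{2^{-k}}{b_k^3}\Big)\leq C\Omega_N.
\]
Components with different keys for the same agent have disjoint supports. Thus $[\tilde\rho]_\omega\leq C\Omega_N$ and $[\rho]_\omega\leq C(1+\gamma\Omega_N)$.

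\textit{A finite game.} Fix $\lambda$. In each $Q_j$, fix a finite grid that comes within $\tau/(80mN)$ of every point of $Q_j$. Agent $j$ sends a point of his grid, a key, or the name of one of the cubes $B_0,\dots,B_n$. The outcome is as follows.
\begin{itemize}
\item If all agents send grid points, $f_\lambda$ is applied to them. If all send $B_0$, the outcome is $a_0$.
\item Suppose that agent $i+1$ sends a key $\kappa$ for $i$, and every $j\neq i,i+1$ sends $B_i$. If $i$ sends $\kappa$, the outcome is $a_i$. If $i$ sends a grid point that passes $\kappa$, the outcome is $a_i$ with probability $1-\tau$ and the uniform lottery with probability $\tau$.
\item In all other cases the outcome is the uniform lottery.
\end{itemize}
The \textit{prescribed} messages are $B_j$ for a type in $B_j$, the key $\kappa$ for a type in $R_\kappa$, and all grid points within $\tau$ of $u_i$ for a type $u_i\in Q_i$ of agent $i$.

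\medskip
\noindent\textbf{Claim B.} \textit{Let the prior be $\rho_0$, and let the other agents send prescribed messages. For a type with positive marginal density, each message that is not prescribed is worse than some prescribed message by at least $c\tau$.}
\medskip

There are four cases. First, a type in $B_j$ gets the uniform lottery if he deviates. If he complies, he never does worse than that, and he gets $a_j$ with probability at least $8/9$.

Second, let $\kappa$ be a key for $i$. If agent $i$ has a type in $R_\kappa$, he knows that the profile comes from the control. Complying yields $a_i$, while any other message yields the uniform lottery with probability at least $\tau$.

Third, if agent $i+1$ has a type in $R_\kappa$, a deviation loses at least $1/4$ in the control and gains at most $1$ in the test. His expected loss is at least $1/9$.

Fourth, let agent $i$ have a type $u_i\in Q_i$. His belief is proportional to a mixture with weight $\alpha$ on the conflict component and weight $\psi_\kappa(u_i)$ on the test of each key $\kappa$ for $i$. These weights sum to at most $1+4m$, so it suffices to compare weighted payoffs. Let $v_0$ be the grid point nearest to $u_i$. By (\ref{eq:fail}), $\Phi(u_i,v_0)\leq\tau/20$. Failing a test instead of passing it costs the same amount for every key, and this amount is at least $(1-\tau)/4\geq1/8$.

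Consider a grid point $v$ with $t=|v-u_i|>\tau$. Relative to $v_0$, it loses at least $(t/10-\tau/20)/8\geq t/160$ in the tests. In the conflict component it gains nothing if $\lambda_i>2/3$, since $a_i$ then wins anyway. If $\lambda_i\leq2/3$, it changes the outcome only when two true scores are within $2t$ of each other. This has probability at most $Ct$, because another agent has weight at least $1/(3n)$ and a bounded density. We choose $\alpha$ so that the resulting gain $C\alpha t$ is at most $t/320$.

A message outside the grid yields the uniform lottery in all tests but at most one. Those tests have total weight at least $1/2$, because for each of the $m\geq2$ alternatives $x$ the four keys $(i,1,x,r)$ have total weight at least $1/2$. Relative to $v_0$, the message loses at least $(1/2-\tau/20)/8\geq1/20$ there. It gains at most $\alpha+\tau\leq1/50$ elsewhere. This proves Claim B.

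\textit{An equilibrium under $\rho$.} Call a type \textit{regular} if its marginal density under $\rho_0$ is at least $\sqrt\eta$. Modify the game by charging a regular type a penalty of $2$ for any message that is not prescribed. A Bayesian game with finitely many actions, bounded measurable payoffs, and a prior that is absolutely continuous with respect to the product of its marginals has an equilibrium in behavioral strategies \citep{MW}. Take such an equilibrium under $\rho$. In it, almost all regular types send prescribed messages.

Given a regular type, the probability that the profile comes from the uniform part of $\rho$ is at most $2\sqrt\eta$. Further, $\rho_0$ is a finite mixture of product densities. Under each factor of each product, the probability of the irregular types tends to zero with $\eta$. So a regular type assigns probability $1-o(1)$ to the event that the profile comes from $\rho_0$ and all types are regular. This holds uniformly in the type and in $\lambda$. By Claim B, when $\eta$ is small no regular type would deviate even without the penalty. We thus have an equilibrium of the original game.

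\textit{The loss.} Let $f(u)$ be the lottery that this equilibrium induces at $u$. By the revelation principle, $f$ is BIC. For small $\eta$, the uniform part and the irregular types contribute at most $\tau$ to its loss. On the conflict component, reports are within $\tau$ of the truth, so the loss is at most $2\tau$. On the other components all agents have the same best alternative. It is chosen except after a failed test, or with probability at most $\tau$ after a passed one. By (\ref{eq:fail}), failed tests have probability at most $CN\tau$. The total loss is therefore at most $CN\tau$, for every $\lambda$.
\end{proof}

Theorem \ref{thm:rate} now follows. Proposition \ref{prop:lower} gives the lower bounds. If $\omega$ is not Osgood, then $\Omega_N\leq2\int_0^1dt/\omega(t)$ for all $N$, and letting $N\to\infty$ in Proposition \ref{prop:positive} completes part (a). If $\omega(t)=t$, then $\Omega_N=N$. Taking $N=\lfloor cL/\gamma\rfloor$, with $c$ small and $L_0$ large, completes part (b).

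\section{Interpretation of the theorems in terms of cardinal voting}

The SCF in (\ref{eq:example}) is weighted cardinal voting with a validity check. For each $k$, the tellers add up the $k$-th highest marks on all ballots. If one of these totals lies in the zero set of $h$, the vote is annulled and the decision is made by lot. The check ignores the weights and the names of the alternatives. Sincere voters almost surely pass it, and it is strict enough to remove the incentive to exaggerate that \cite{KK} emphasize.

The correlation that makes this possible is hard to see, since the expectation of any fixed continuous function of the profile converges to its value under independent uniform payoffs. Its effect on welfare does not vanish in the limit.

\begin{cor}
For all $n,m\geq2$, the supremum of $\sum_i\pi_i(f)$ over BIC SCFs, as a function of the prior, is not weakly upper semicontinuous at the uniform distribution. This holds even among symmetric full-support priors with continuous densities.
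\end{cor}

\begin{proof}
Under $\rho_p$ the supremum equals $\E[\max_x\sum_iU_i^x]$. This converges to the first-best welfare of the uniform prior. Under the uniform prior and equal weights, $G_i(\lambda,t)>0$ for small $t$. Lemma \ref{lem:main} with $L=0$ then bounds the loss of every BIC SCF away from zero.
\end{proof}

\section{Conclusion}

This paper determines how rough a prior density must be for correlation to remove the tension between efficiency and incentives. Under full support, the whole Pareto frontier can be incentive compatible exactly when the modulus of continuity fails Osgood's condition. For Lipschitz densities, any conflict of interest forces a positive gap, but no general bound on it can be better than exponentially small in the Lipschitz constant.

Our SCFs depend on fine details of the prior, so they mark the limits of impossibility theorems and are not proposals for practice. We have not optimized the dependence of the constants on the numbers of agents and alternatives. Nor do we determine whether the nowhere dense set in Theorem \ref{thm:exact}(a) can contain nondictatorial weights.

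\end{document}
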